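# The Approximation Threshold of Normalized Dependence Maximization with Small Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering by dependence maximization seeks a partition maximizing $\operatorname{tr}(\mathbf{KPAP}^\top)$, where $\mathbf K$ is a centered data kernel, $\mathbf A$ is a label kernel, and $\mathbf P$ is the normalized partition matrix. For $\mathbf A=\mathbf I$ this is the variance explained by k-means. We fix any nonzero positive semidefinite $\mathbf A$ on at least two labels, and require each cluster to hold at least a fraction $\beta$ of the $m$ points. As $\beta\to0$, the approximation threshold is $(\kappa(\mathbf A)+o(1))\ln(1/\beta)$ for an explicit constant $\kappa(\mathbf A)$: a randomized polynomial time algorithm attains this factor, and improving the leading constant is NP-hard. The constant is $1/2$ for k-means, and we compute it for hierarchical, chain and ring kernels. Without the size constraint, every constant factor is NP-hard, even for 2-means, and a factor $(\ln m)^{1-\varepsilon}$ is impossible unless NP has quasi-polynomial time algorithms.

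## 1 Introduction

A clustering can be scored by how strongly its labels depend on the data. Song et al. (2007) measured this dependence with the Hilbert-Schmidt Independence Criterion. Their family of methods, CLUHSIC, contains k-means and spectral clustering. It also allows a kernel on the labels, which can ask for a hierarchy, a chain or a ring of clusters. They optimized the objective greedily, without an approximation guarantee.

The objective comes in two forms. The first uses the 0/1 partition matrix. For this form, Khot & Naor (2009; 2013) gave a constant factor approximation for every fixed label kernel and showed it optimal under the Unique Games Conjecture. Their work led to the propeller problem, on which see OpenAI (2026) and Heilman (2026).

The second form divides each cluster indicator by the square root of the cluster size. This is the form that yields k-means and spectral clustering, and the Khot–Naor theory does not cover it. Exact optimization is NP-hard for two clusters (Aloise et al., 2009). The k-means *cost* has an approximation scheme for any fixed number of clusters (Kumar et al., 2004). That scheme says nothing about the dependence when the clusters explain only a small share of the variance.

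This leaves open how much normalized dependence an efficient algorithm can find, and how the answer varies with the label structure. We answer both questions, including the leading constant, for every fixed label kernel in the limit where the smallest permitted cluster share $\beta$ tends to zero. The lower bound is an NP-hardness result, and the only complexity-theoretic input is the basic PCP theorem.

Objectives that reward small sets pose a known difficulty for NP-hardness proofs, because a solution can concentrate on a tiny, satisfiable part of the instance. For related problems, hardness within every constant has therefore been derived from stronger hypotheses (Bhaskara et al., 2012; Chan et al., 2016). Our reduction permits such concentration. It forces every projection of the data to spread its variance over about $\ln(1/\beta)$ scales, and concentration only shifts these scales.

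## 2 Normalized Dependence

Let $\mathbf K$ be the Gram matrix of vectors $\phi_1,\dots,\phi_m$ in a Hilbert space $\mathcal H$, with $\sum_i\phi_i=0$. Let $\mathbf A\neq0$ be the Gram matrix of $\psi_1,\dots,\psi_c\in\mathbb R^c$, where $c\ge2$. Both matrices are rational. The input is $\mathbf K$, while $\mathbf A$ is fixed. Constants in $O(\cdot)$ depend only on $\mathbf A$ and on any displayed subscript.

Write $\mathbb E_i$ for the average over $i\in[m]$, and put $\mu(S)=|S|/m$ and $\|f\|_2^2=\mathbb E_if(i)^2$. For $f:[m]\to\mathbb R$ and $F=(F_1,\dots,F_c):[m]\to\mathbb R^c$, define
$$Tf=\mathbb E_i\,f(i)\phi_i,\qquad \Phi(F)=\sum_j TF_j\otimes\psi_j .$$
Both maps vanish on constants. We identify a clustering $S_1,\dots,S_c$ with the function $Y$ whose coordinates are $Y_j=1_{S_j}/\sqrt{\mu(S_j)}$. The normalized partition matrix is then $\mathbf P=Y/\sqrt m$, and the dependence is
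$$\mathcal D(Y)=\|\Phi(Y)\|^2=m^{-1}\operatorname{tr}(\mathbf{KPAP}^\top).\tag{1}$$

A clustering is *feasible* if $\mu(S_j)\ge\beta$ for every $j$, as in constrained k-means (Bradley et al., 2000). Let $\mathrm{OPT}_\beta$ be the largest dependence of a feasible clustering.

Two quantities describe the label kernel:
$$\Delta(\mathbf A)=\operatorname{tr}\mathbf A-\min_j\mathbf A_{jj},$$
$$\Gamma(\mathbf A)=\max\Big\{\sum_{j,l}\mathbf A_{jl}\langle u_j,u_l\rangle:\ u_j\in\mathbb R^c,\ \|u_j\|\le1,\ \text{at least one }u_j=0\Big\}.\tag{2}$$
The second is the maximum of $c$ small semidefinite programs. Choosing the nonzero $u_j$ orthonormal shows that $\Gamma\ge\Delta>0$. Set
$$\kappa(\mathbf A)=\frac{\Delta(\mathbf A)}{2\,\Gamma(\mathbf A)}.$$

**Theorem 1** *For every such $\mathbf A$ and every $\varepsilon\in(0,\kappa(\mathbf A))$ there is $\beta_0>0$ with the following properties.*

*(i) A randomized algorithm, given $\mathbf K$ and any $\beta\le\beta_0$, finds with high probability a feasible $Y$ with*
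$$\mathcal D(Y)\ge\frac{\mathrm{OPT}_\beta}{(\kappa(\mathbf A)+\varepsilon)\ln(1/\beta)} .$$
*It runs in polynomial time for fixed $\mathbf A$ and $\varepsilon$.*

*(ii) For every fixed $\beta\le\beta_0$, approximating $\mathrm{OPT}_\beta$ within a factor $(\kappa(\mathbf A)-\varepsilon)\ln(1/\beta)$ is NP-hard. Finding a clustering within this factor of $\mathrm{OPT}_\beta$ remains NP-hard if it may violate the size constraint.*

The formula for $\kappa$ reflects the hard instances. In these, one large cluster contributes almost nothing. The other clusters of a hidden solution point in orthogonal directions, which gives $\Delta$. An efficient algorithm gets only a fraction $2/\ln(1/\beta)$ of the signal per cluster, but it can align its clusters as the label kernel prefers, which gives $\Gamma$.

## 3 Clustering via a Capped Relaxation

This section proves Theorem 1(i). Instances of bounded size are solved by enumeration. For the others we may replace $\beta$ by $\lceil\beta m\rceil/m$, which is still small, keeps the feasible set, and does not increase $\ln(1/\beta)$. We therefore assume that $\beta m$ is a positive integer, $\beta\le1/(4c)$ and $\mathbf K\ne0$. Write $\ell=\ln(1/\beta)$. As usual, we suppress the arbitrarily small numerical errors in solving semidefinite programs and sampling Gaussians.

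**The assignment step** Given $w\in\mathcal H\otimes\mathbb R^c$, let $\mathrm{Assign}(w)$ be a feasible $Y$ maximizing $|\langle w,\Phi(Y)\rangle|$. For each sign and each of the at most $m^c$ vectors of cluster sizes, this is a transportation problem. It can thus be computed in polynomial time.

To measure what this step loses, define the seminorm
$$N(F)=\inf\Big\{\sum_k|\alpha_k|:\ F=\text{constant}+\sum_k\alpha_kY^{(k)},\ \text{each }Y^{(k)}\text{ feasible}\Big\}.$$
Pairing such a decomposition with $\Phi(F)$ shows that $Y=\mathrm{Assign}(\Phi(F))$ satisfies
$$\|\Phi(F)\|\le N(F)\sqrt{\mathcal D(Y)} .\tag{3}$$

A single vector can be rounded to a set with logarithmic loss by using its level sets (Bollobás & Nikiforov, 2004; see also Bilu & Linial, 2006). The next lemma rounds $c-1$ functions at once, with no further loss in the leading term. Here $e_1,\dots,e_c$ is the standard basis of $\mathbb R^c$.

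**Lemma 2** *(a) For every $F$, $N(F)=O(\max_j\|F_j\|_\infty)$.*

*(b) Let $M\ge1$, and let $F=(f_1,\dots,f_c)$ satisfy $0\le f_j\le M\beta^{-1/2}$ and $\|f_j\|_2\le1$ for all $j$. If $f_{j_0}=0$ for some $j_0$, then $N(F)\le\frac12\sqrt\ell+O(M)$.*

**Proof** (a) Fix $j\ne l$. Since $m\ge4c$, there are cluster shares $p_k\ge1/(4c)$, all multiples of $1/m$, with $p_j\ge2p_l$. Let $h$ have mean zero and $|h|\le1$. Assign point $i$ fractionally, with weight $p_j+h(i)/(4c)$ on $j$, weight $p_l-h(i)/(4c)$ on $l$, and weight $p_k$ on each other $k$.

By integrality of the transportation polytope, this is a mixture of clusterings with shares $p$. Hence
$$N\big(h\,(e_j/\sqrt{p_j}-e_l/\sqrt{p_l})\big)\le4c.$$
The same holds with $p_j$ and $p_l$ exchanged. The vector $e_j$ is a combination of the two resulting vectors with coefficients $O(1)$, so $N(he_j)=O(1)$. Subtracting means and summing over $j$ gives (a).

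(b) We begin with indicator functions. Let $W_j$, $j\ne j_0$, be disjoint sets with union $W$. Let $p_j\ge\max(\beta,\mu(W_j))$ be multiples of $1/m$ with sum $p\le1/2$, and put
$$F_W=\sum_{j\ne j_0}1_{W_j}e_j/\sqrt{p_j}.$$
Give $W_j$ the label $j$. Distribute the other points uniformly at random so that label $j$ has share $p_j$ and label $j_0$ has share $p_{j_0}=1-p$. A point outside $W$ receives label $k$ with probability at most $2p_k$. The mean of this random feasible clustering is therefore $F_W+(1-1_W)y$ for some $y\in[0,2]^c$. It follows that
$$N(F_W)\le1+2\sum_kN(1_We_k).\tag{4}$$

By (a), the right side is $O(1)$. Apply this with one nonempty set $W_j=S$, with $p_j=\mu(S)+\beta$, and with the other $p_k$, $k\neq j_0$, equal to $\beta$. Since any label other than $j$ can serve as $j_0$ here, we obtain for every $j$
$$N(1_Se_j)=O\big(\sqrt{\mu(S)+\beta}\big).\tag{5}$$
This argument covers $\mu(S)\le1/4$, and (a) covers larger sets. Substituting (5) back into (4) gives
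$$N(F_W)\le1+O(\sqrt p).\tag{6}$$

Now put $t_1=M\beta^{-1/2}$. Suppose $0\le g\le t_1$ and $\|g\|_2\le1$, and let $s(t)=\mu\{g>t\}$. Then $s(t)\le t^{-2}$ and $\int_0^\infty ts(t)\,dt\le1/2$. By Cauchy–Schwarz,
$$\int_1^{t_1}\sqrt{s(t)+\beta}\,dt\le\tfrac12\sqrt{\ell+2\ln M}+M=:Z.\tag{7}$$
Writing $g$ as the integral of its level sets and using (5) gives the crude bound
$$N(ge_j)=O(Z).\tag{8}$$

For the sharp bound, let $t_0=2\sqrt c$ and $p_j(t)=\mu\{f_j>t\}+\beta$. For $j\ne j_0$, draw independent thresholds $\tau_j$ with density $\sqrt{p_j(t)}/Z$ on $[t_0,t_1]$. Put the remaining probability, which is nonnegative by (7), at $\infty$.

Label $j$ *claims* point $i$ if $f_j(i)>\tau_j$. Each claimed point goes to its claimant with the largest threshold. Let $W_j$ be the set of points that go to $j$, and form $F_W$ with $p_j=p_j(\tau_j)\le1/(2c)$. We have
$$Z\,\mathbb E\sqrt{p_j(\tau_j)}\le Z\sqrt\beta+\int_{t_0}^{t_1}(t^{-2}+\beta)\,dt=O(M),$$
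so (6) yields $N(Z\,\mathbb EF_W)\le Z+O(M)$.

For $j\ne j_0$, the $j$-th coordinate of $Z\,\mathbb EF_W$ at $i$ is
$$\int_{t_0}^{t_1}1\{t<f_j(i)\}\Pr\big[\text{no }l\ne j\text{ has }t<\tau_l<f_l(i)\big]\,dt=(f_j(i)-t_0)_+-r_j(i).$$
A union bound and the inequality $t\sqrt{p_l(t)}\le1+M$ on $[t_0,t_1]$ give
$$0\le r_j(i)\le\sum_{l\ne j_0}\mathbb E\big[\tau_l;\ \tau_l<f_l(i)\big]\le\frac{1+M}{Z}\sum_lf_l(i).$$
By (8) applied to $Zr_j/(c(1+M))$, we get $N(r_je_j)=O(M)$. Finally, $f_j-(f_j-t_0)_+$ is bounded by $t_0$, so (a) applies to it. Altogether $N(F)\le Z+O(M)$. ∎

**The relaxation** We optimize over the covariance matrix $\mathbf G$ of a random function on $[m]$. For a small constant $\delta>0$, let
$$\lambda=\max\big\{m^{-2}\operatorname{tr}(\mathbf{KG}):\ 0\preceq\mathbf G\preceq\delta m\mathbf I,\ \ \mathbb E_i\mathbf G_{ii}\le1,\ \ \mathbf G_{ii}\le1/\beta\big\}.\tag{9}$$
The cap on the diagonal reflects the size constraint. The cap on the eigenvalues plays the role of low global correlation in Barak et al. (2011) and Raghavendra & Tan (2012).

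The program is strictly feasible. Duality therefore gives $a\ge0$, $b\in\mathbb R_{\ge0}^m$ and $\mathbf R\succeq0$ with
$$\mathbf K/m\preceq a\mathbf I+\operatorname{diag}(b)+\mathbf R,\qquad a+\beta^{-1}\mathbb E_ib_i+\delta\operatorname{tr}\mathbf R=\lambda.$$
Put $q_i=a+b_i+\delta\lambda>0$. At most $\delta^{-2}$ eigenvalues of $\mathbf R$ exceed $\delta\lambda$. Thus $\|Tf\|^2\le\mathbb E_iq_if(i)^2$ on a subspace of codimension at most $\delta^{-2}$.

As an operator on the $q$-weighted $L^2$ space, $T$ consequently has at most $\delta^{-2}$ singular values above 1. Let $\mathcal H_0$ be the span of their left singular vectors, and let $T_1$ be $T$ followed by projection onto $\mathcal H_0^\perp$. Then
$$\|T_1f\|^2\le\mathbb E_iq_if(i)^2\quad\text{for all }f.\tag{10}$$

**Gaussian candidates** Let $u_1,\dots,u_c$ attain (2). Draw independent $g_1,\dots,g_c\sim\mathcal N(0,\mathbf G)$, with $\mathbf G$ optimal in (9), and set $f_j=\sum_ku_{jk}g_k$. Clip each $f_j(i)$ to the interval $\pm(\delta\beta)^{-1/2}$, and divide it by the probability that it is not clipped. This probability is at least $1-\delta$ by Chebyshev's inequality. Call the result $\tilde F=(\tilde f_1,\dots,\tilde f_c)$.

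**Algorithm 1**

**Input:** The kernel matrix $\mathbf K$, the share $\beta$, and the accuracy $\delta$.
**Output:** The best clustering produced below.

1. Solve (9) and its dual, and compute $\mathcal H_0$.
2. Run $\mathrm{Assign}(w)$ for each $w$ in a $\frac12$-net of the unit sphere of $\mathcal H_0\otimes\mathbb R^c$.
3. Find $h\in\{\pm1\}^m$ with $\|Th\|^2\ge\frac12\max_{\|h'\|_\infty\le1}\|Th'\|^2$. Run $\mathrm{Assign}(Th\otimes\psi_j)$ for each $j$.
4. Run $\mathrm{Assign}(\Phi(\tilde F))$ for polynomially many independent draws of $\tilde F$.

The net in step 2 has constant size. Step 3 uses the theorem of Nesterov (1998) that a positive semidefinite quadratic form can be maximized over the cube, within any factor below $2/\pi$, in randomized polynomial time.

**Proof of Theorem 1(i)** Let $\mathrm{ALG}$ be the dependence of the output. Let $Y^*$ be optimal, let $j^*$ be its largest cluster, and let $Y'$ be $Y^*$ with coordinate $j^*$ set to zero. We bound three parts of $\Phi(Y^*)$.

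First, by step 2, its projection on $\mathcal H_0\otimes\mathbb R^c$ has norm at most $2\sqrt{\mathrm{ALG}}$.

Second, $\|Y^*_{j^*}\|_\infty\le\sqrt c$. Step 3, inequality (3) and Lemma 2(a) give $\|TY^*_{j^*}\otimes\psi_{j^*}\|=O(\sqrt{\mathrm{ALG}})$.

Third, the function $i\mapsto\|\sum_jY'_j(i)\psi_j\|^2$ has mean at most $\Delta$ and maximum at most $\Delta/\beta$. Applying (10) to each coordinate of $\sum_jY'_j\psi_j$ gives
$$\Big\|\sum_jT_1Y'_j\otimes\psi_j\Big\|^2\le\Delta\,(a+\delta\lambda+\beta^{-1}\mathbb E_ib_i)\le(1+\delta)\Delta\lambda .$$
By the triangle inequality,
$$\sqrt{\mathrm{OPT}_\beta}\le O(\sqrt{\mathrm{ALG}})+\sqrt{(1+\delta)\Delta\lambda}.\tag{11}$$

It remains to bound $\lambda$ using step 4. For the unclipped $F=(f_1,\dots,f_c)$ we have $\mathbb E\|\Phi(F)\|^2=\Gamma\lambda$. By Gaussian integration by parts, every entry of $\tilde F-F$ is uncorrelated with every entry of $F$. Hence
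$$\mathbb E\|\Phi(\tilde F)\|^2\ge\Gamma\lambda.\tag{12}$$

Let $\rho$ be the largest of $2^{-1/2}$ and the norms $\|(f_j)_\pm\|_2$ of the positive and negative parts. By symmetry, each of these norms has second moment at most $1/2$. Since $\mathbf G\preceq\delta m\mathbf I$, each is a $\sqrt\delta$-Lipschitz function of a standard Gaussian vector. Its variance is then at most $\delta$ by the Gaussian Poincaré inequality. Thus
$$\mathbb E\rho^2\le(2^{-1/2}+\sqrt{2c\delta})^2.$$

One $u_j$ is zero, so Lemma 2(b) applies to $(1-\delta)\tilde F_\pm/\rho$ with $M=\sqrt{2/\delta}$. It gives $N(\tilde F)\le\rho(1-\delta)^{-1}(\sqrt\ell+O_\delta(1))$. For $\ell$ large in terms of $\delta$,
$$\mathbb E\,N(\tilde F)^2\le(1+O(\sqrt\delta))\,\ell/2.\tag{13}$$

Write $X=\|\Phi(\tilde F)\|^2$, and consider the event
$$X>(1-\delta)\,N(\tilde F)^2\,\mathbb EX/\mathbb EN(\tilde F)^2.$$
Its complement contributes at most $(1-\delta)\mathbb EX$ to $\mathbb EX$. Clipping and $\beta\ge1/m$ give $X=O_\delta(m\|T\|^2)$. Also $\lambda\ge\delta\|T\|^2/m$, because $\mathbf G=\delta\mathbf I$ is feasible. By (12), the event therefore has probability $\Omega_\delta(m^{-2})$, and it occurs in step 4 with high probability.

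On this event, (3), (12) and (13) give $\mathrm{ALG}\ge(1-O(\sqrt\delta))\,2\Gamma\lambda/\ell$. Substituting in (11),
$$\mathrm{OPT}_\beta/\mathrm{ALG}\le\Big(O(1)+\sqrt{(1+O(\sqrt\delta))\,\kappa(\mathbf A)\,\ell}\Big)^2 .$$
Choose $\delta$ small, and then $\beta_0$ small. ∎

## 4 Thresholds for the CLUHSIC Family

If $\mathbf A$ has nonnegative entries, (2) is attained by taking all nonzero $u_j$ equal to one unit vector. Then $\Gamma$ is the largest sum of entries left after deleting one label. This covers the following kernels of Song et al. (2007).

**Plain k-means** For $\mathbf A=\mathbf I$, the objective (1) is the total variance minus the average k-means cost. Here $\Delta=\Gamma=c-1$. The threshold is $(\frac12+o(1))\ln(1/\beta)$ for every fixed number of clusters.

**Hierarchy** For $\mathbf A=\mathbf I_2\otimes\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ we have $\Delta=6$ and $\Gamma=8$, so $\kappa=3/8$.

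**Chain and ring** Take $c\ge3$ labels, with 2 on the diagonal and 1 between neighbors. In both cases $\Delta=2c-2$ and $\Gamma=4c-6$, so $\kappa=(c-1)/(4c-6)$. This is $1/3$ for three labels and decreases to $1/4$.

Since $\kappa(\mathbf A)\le1/2$ always, no fixed label structure has a larger leading constant than k-means.

## 5 Hardness under Normalization

This section proves Theorem 1(ii). We encode a formula in a subspace and then use a central limit effect to separate coordinate vectors from spread vectors. This outline follows Guruswami et al. (2016) and Briët et al. (2017). Here both stages must also hold for vectors concentrated on an arbitrarily small part of the instance.

We use the PCP theorem in the following form (Arora et al., 1998). For some $\gamma>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from *far* ones, in which every assignment violates at least a fraction $\gamma$ of the clauses.

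**Lemma 3** *There is a constant $\theta<1$ with the following property. From a formula with $n\ge2$ clauses and an integer $r\ge1$, one can construct in time $n^{O(r)}$ a set $B$ of blocks, an alphabet $\Sigma$, and a rational subspace $\mathcal V\subseteq\mathbb R^{B\times\Sigma}$ such that:*

*(a) if the formula is satisfiable, $\mathcal V$ contains $\chi(v,a)=1\{a=\pi(v)\}$ for some $\pi:B\to\Sigma$;*

*(b) if the formula is far, every $x\in\mathcal V$ satisfies*
$$\mathbb E_v\max_ax(v,a)^2\le\theta^r\,\mathbb E_v\sum_ax(v,a)^2 .$$

The proof strengthens the case $r=1$ to vector-valued arrays, so that it passes to tensor powers. Dinur & Steurer (2014) use a related device for parallel repetition.

**Proof** For $r=1$, the blocks are the ordered pairs $v=(C,C')$ of clauses, and $\Sigma=\{0,1\}^6$ lists values for their six variable positions. Let $V$ consist of the arrays $x$ meeting two conditions:

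- $x(v,a)=0$ unless $a$ satisfies both clauses.
- There is an array $y$ such that $\sum_{a:a_k=b}x(v,a)=y(u,b)$ for $b\in\{0,1\}$, whenever position $k$ of block $v$ holds variable $u$.

Set $\mathcal V=V^{\otimes r}$, whose blocks and symbols are $r$-tuples. A satisfying assignment gives (a).

Suppose the formula is far. Let $x$ meet the two conditions, with values in any normed space. Put
$$g(v)=\max_a\|x(v,a)\|,\qquad R(v)=\sum_a\|x(v,a)\|-g(v),\qquad h(u)=\max_b\|y(u,b)\|.$$
Assign to each variable $u$ a bit attaining $h(u)$.

If $a$ attains $g(v)$ and position $k$ holds $u$, then $\|y(u,a_k)\|$ is within $R(v)$ of $g(v)$, while $\|y(u,1-a_k)\|\le R(v)$. Hence $|h(u)-g(v)|\le R(v)$. Moreover, if $g(v)>2R(v)$, our assignment agrees with $a$ and satisfies both clauses.

Let $u_C$ be the first variable of $C$. For every violated $C'$ and every $C$, it follows that $h(u_C)\le3R(C,C')$. Averaging gives $\gamma\,\mathbb E_Ch(u_C)^2\le9\,\mathbb ER^2$. Since $g(C,C')\le h(u_C)+R(C,C')$,
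$$\mathbb Eg^2\le(1+3/\sqrt\gamma)^2\,\mathbb ER^2\le63(1+3/\sqrt\gamma)^2\,\mathbb E_v\Big[\sum_a\|x(v,a)\|^2-g(v)^2\Big].$$
Rearranging, there is $\theta<1$, depending only on $\gamma$, with
$$\mathbb E_v\max_a\|x(v,a)\|^2\le\theta\,\mathbb E_v\sum_a\|x(v,a)\|^2.\tag{14}$$

Now let $x\in V^{\otimes r}$, with entries $x(v_1,a_1;v',a')$. Fix $v'$ and apply (14) with the maximum norm over $a'$:
$$\mathbb E_{v_1}\max_{a_1,a'}x^2\le\theta\,\mathbb E_{v_1}\sum_{a_1}\max_{a'}x^2 .$$
Average over $v'$. Each slice with $(v_1,a_1)$ fixed lies in $V^{\otimes(r-1)}$, so induction gives (b). ∎

Below, $\zeta$ denotes a standard normal variable.

**Lemma 4** *For every $\delta>0$ there are $k\ge4$ and $\tau\in(0,1)$ with the following property. Let $X$ have variance one and be a sum of $k$-wise independent centered variables, each bounded in absolute value by $\tau$. Then for all $t>0$,*
$$\mathbb E(X-t)_+\le\mathbb E(\zeta-t)_++\delta\min(1,t^{-2}).$$

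**Proof** The first $k$ moments are those of the fully independent sum, whose cumulant of order $j\ge3$ is $O_j(\tau^{j-2})$. Along any sequence with $k\to\infty$ and $\tau\to0$, all moments therefore converge to those of $\zeta$. This gives convergence in distribution with uniform integrability, so $\mathbb E(X-t)_+$ converges uniformly in $t$. That handles $t\le4/\delta$. For larger $t$, use $\mathbb E(X-t)_+\le\mathbb EX^4/t^3\le4/t^3$. ∎

**The data** Fix a small $\delta\le1/(2c)$, and take $k,\tau$ from Lemma 4. Let $Q$ be the largest power of two not exceeding $1/\beta$. We may assume that $Q$ is large in terms of $\delta$. Apply Lemma 3 with $r=O_\delta(\ln Q)$ chosen so that
$$\theta^r\le\delta\tau^2/(2Q^2).\tag{15}$$
Let $j_0$ minimize $\mathbf A_{jj}$, and let $J$ be the set of the other labels.

For each integer $\nu$ with $1/\delta\le\nu\le\delta Q$, put
$$p_\nu=\nu/Q,\qquad w_\nu=\lfloor Q^3/\nu^2\rfloor/Q^3.$$
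Then $(1-1/Q)\nu^{-2}\le w_\nu\le\nu^{-2}$. Hence $\sum_\nu w_\nu\le1$ and
$$s:=\sum_\nu w_\nu p_\nu=\frac{\ln Q-O_\delta(1)}{Q}.\tag{16}$$

The feature space is $\mathcal H=\mathcal V^J$, with $\|x\|^2=\mathbb E_v\sum_{a,j}x_j(v,a)^2$. A data point is generated as follows. With probability $1-\sum_\nu w_\nu$ it is the zero vector. Otherwise it has type $\nu$, with probability $w_\nu$, and a uniformly random block $v$.

Such a point also has $k$-wise independent marks $(\xi_a)_{a\in\Sigma}$. Each mark equals any given $j\in J$ with probability $p_\nu$, and is blank otherwise. The feature vector of the point is the $\phi\in\mathcal H$ satisfying
$$\langle x,\phi\rangle=\sum_{a\in\Sigma}\sum_{j\in J}x_j(v,a)\big(1\{\xi_a=j\}-p_\nu\big)\qquad\text{for all }x\in\mathcal H.$$
These vectors have mean zero.

Polynomials of degree less than $k$ over a field of characteristic two generate the marks from at most $(2Q|\Sigma|)^k$ equally likely seeds. Listing all outcomes with their multiplicities gives an unweighted data set of size
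$$m\le n^{O_\delta(\ln Q)}.\tag{17}$$
Each $\phi$ is the projection of a rational vector onto a rational subspace. Thus $\mathbf K$ is rational and can be computed deterministically in time $n^{O_\delta(\ln Q)}$.

For any clustering write $z_j=TY_j$, so that $\mathcal D(Y)=\|\sum_jz_j\otimes\psi_j\|^2$.

**Satisfiable formulas** Take $\pi$ and $\chi$ from Lemma 3(a). Give a point the label $j\in J$ if $\xi_{\pi(v)}=j$, and give all remaining points the label $j_0$. Each cluster in $J$ has share $s\ge1/Q\ge\beta$, and cluster $j_0$ has share at least $1/2$. The clustering is feasible.

Let $\chi^{(j)}\in\mathcal H$ have $\chi$ in component $j$ and zero elsewhere. These vectors are orthonormal. For $j,l\in J$,
$$\langle\chi^{(j)},z_l\rangle=s^{-1/2}\sum_\nu w_\nu p_\nu\big(1\{j=l\}-p_\nu\big)=\sqrt s\,\big(1\{j=l\}+O(\delta)\big).$$
Centering gives $\langle\chi^{(j)},z_{j_0}\rangle=O(s)$. Projecting onto the span of the $\chi^{(j)}$ and using (16), we obtain
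$$\mathrm{OPT}_\beta\ge(1-O(\delta))\,\Delta\,\frac{\ln Q}{Q}.\tag{18}$$

**Far formulas** Fix a unit vector $x\in\mathcal H$, and let $f=\langle x,\phi\rangle$. Put
$$\sigma_v^2=\sum_{a,j}x_j(v,a)^2,\qquad \eta_v=\max_{a,j}|x_j(v,a)|.$$
Then $\mathbb E_v\sigma_v^2=1$, and Lemma 3(b) gives $\mathbb E_v\eta_v^2\le\theta^r$.

Given $(\nu,v)$, the variable $f$ is a sum of $k$-wise independent centered terms, each bounded by $2\eta_v$. Since $cp_\nu\le1/2$, its variance lies between $p_\nu\sigma_v^2/2$ and $p_\nu\sigma_v^2$. We bound $\mathbb E(f-t)_+$ for every $t>0$.

Call $v$ *regular* if $8Q\eta_v^2\le\tau^2\sigma_v^2$. For regular $v$, Lemma 4 bounds the conditional expectation of $(f-t)_+$ by $\omega(\sigma_v\sqrt{p_\nu})$. Here $\omega$ is the nondecreasing function
$$\omega(y)=\mathbb E(y\zeta-t)_++\delta\min(y,y^3/t^2).$$
Comparing the sum over types with an integral, and substituting $y=\sigma_v\sqrt{u/Q}$, gives
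$$\sum_\nu w_\nu\,\omega(\sigma_v\sqrt{p_\nu})\le(1+\delta)^2\int_0^\infty\omega\big(\sigma_v\sqrt{u/Q}\big)\frac{du}{u^2}=(1+\delta)^2\,\frac{2\sigma_v^2}{Q}\int_0^\infty\frac{\omega(y)}{y^3}\,dy.$$
The last integral equals
$$\frac{\mathbb E\zeta_+^2}{2t}+\frac{2\delta}{t}=\frac{1+8\delta}{4t}.$$
The resulting bound is linear in $\sigma_v^2$. This is why concentrating $x$ on a few blocks gains nothing.

For irregular blocks use $(f-t)_+\le f^2/(4t)$. By (15), they contribute at most
$$\frac1{4t}\,\mathbb E_v\big[\sigma_v^2;\ v\text{ irregular}\big]\le\frac{2Q\theta^r}{\tau^2t}\le\frac{\delta}{Qt}.$$
Hence $\mathbb E(f-t)_+\le(1+O(\delta))/(2Qt)$ for all $t>0$.

For any set $S$ of points, $\mathbb E[f1_S]\le t\mu(S)+\mathbb E(f-t)_+$. Minimizing over $t$ and then maximizing over $x$ gives
$$\|T1_S\|^2\le\frac{2+O(\delta)}{Q}\,\mu(S).\tag{19}$$
Thus every cluster of every clustering has $\|z_j\|^2\le(2+O(\delta))/Q$.

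The largest cluster satisfies a better bound:
$$\|z_j\|\le\sqrt c\,\sup_x\mathbb E|f|\le\sqrt c\sum_\nu w_\nu\sqrt{p_\nu}=O\big(\sqrt{\delta/Q}\big).$$
Apply (2) to the other clusters, and add the largest one by the triangle inequality. For every clustering, feasible or not,
$$\mathcal D(Y)\le(2+O(\sqrt\delta))\,\Gamma/Q.\tag{20}$$

The ratio of (18) to (20) is at least $(1-O(\sqrt\delta))\,\kappa(\mathbf A)\ln Q$, and $\ln Q\ge\ln(1/\beta)-\ln2$. Choosing $\delta$ small, and then $\beta_0$ small, proves Theorem 1(ii). ∎

## 6 Relation to Unconstrained Clustering and Ratio Objectives

Ordinary k-means asks only that its clusters be nonempty, which is the case $\beta=1/m$. Our bounds nearly match there as well.

**Corollary 5** *Fix a nonzero label kernel with $c\ge2$ and $\varepsilon\in(0,1)$. Consider maximizing (1) over all clusterings with nonempty clusters.*

*(i) For all sufficiently large $m$, a factor $(\kappa(\mathbf A)+\varepsilon)\ln m$ is achievable in randomized polynomial time.*

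*(ii) Every constant factor is NP-hard.*

*(iii) A deterministic polynomial time algorithm with factor $(\ln m)^{1-\varepsilon}$ would imply $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$.*

*(iv) One with factor $o(\ln m/\ln\ln m)$ would imply $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{n^\alpha})$ for every $\alpha>0$.*

**Proof** Part (i) is Theorem 1(i) with $\beta=1/m$.

For the rest, fix a small $\delta$ in Section 5. The gap is $\Omega(\ln Q)$, and (20) covers all clusterings. By (17), $\ln m=O(\ln Q\ln n)$, and the logarithm of the running time obeys the same bound.

For (ii), take $Q$ to be a large constant. For (iii), take $\ln Q\asymp(\ln n)^{2/\varepsilon}$, so that $(\ln m)^{1-\varepsilon}=o(\ln Q)$. For (iv), take $\ln Q\asymp n^{\alpha'}$ with $\alpha'>0$ arbitrarily small, so that $\ln m/\ln\ln m=O_{\alpha'}(\ln Q)$. ∎

The same instances apply to QP-Ratio. This is the problem of maximizing $y^\top\mathbf My/y^\top y$ over nonzero $y\in\{-1,0,1\}^m$, where $\mathbf M$ has zero diagonal. Bhaskara et al. (2012) proved it APX-hard. They excluded arbitrary constant factors only under an average-case hypothesis or a ratio variant of the Unique Games Conjecture.

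**Corollary 6** *Approximating QP-Ratio within any constant factor is NP-hard.*

**Proof** Use Section 5 with $\mathbf A=\mathbf I_2$ and a small fixed $\delta$. For a satisfiable formula, the indicator $y$ of the small cluster has $y^\top\mathbf Ky/y^\top y=\Omega(m\ln Q/Q)$. For a far formula, applying (19) to the positive and negative parts of any $y$ bounds this ratio by $O(m/Q)$.

Both bounds depend only on the distribution of the data, so they persist when all points are repeated equally often. Repeat the points until $m/Q\ge\max_i\mathbf K_{ii}$. Deleting the diagonal then changes each ratio by at most $m/Q$, which leaves a gap of $\Omega(\ln Q)$. ∎

## 7 Conclusion

Dividing by cluster size changes the complexity of dependence maximization. The unnormalized objective has a constant factor approximation for every fixed label kernel. The normalized objective has none for any fixed nonzero label kernel, unless P = NP. With a minimum cluster share $\beta\to0$, its threshold is $(\kappa(\mathbf A)+o(1))\ln(1/\beta)$.

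Three questions remain open here: the exact threshold at a given $\beta$, the removal of the $\ln\ln m$ gap in Corollary 5, and the threshold for label kernels that grow with the data.
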